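\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\regret}{\operatorname{regret}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\bn}{\mathbf{n}}

\title{Picky Customers at Every Sample Size: The Minimax Regret of Online Multi-Objective Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online multi-objective reinforcement learning with an unknown stationary transition kernel, $S$ states, $A$ actions and horizon $H$. Before each of $K$ episodes, an adversary who knows the kernel and the past selects a reward from a class whose sup-norm metric entropy at scale $\eta$ is at most $D(\eta)$. When rewards do not vary within an episode, we show that the minimax regret over such classes is
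\[
\widetilde\Theta\Bigl(H\sup_{0<\eta\le1}\eta\min\bigl\{K,\sqrt{\min\{D(\eta),S\}\,SAK}\bigr\}\Bigr)
\]
for every $D$ and every $K$, with no burn-in term. With $d$ objectives, this gives the rates for simplex preferences, for box preferences and for arbitrary Lipschitz utilities. The last has a regime in which regret grows as $K^{1-1/d}$. For step-dependent rewards, the upper bound holds with an additional $\tO(\min\{S,H\}HSA)$. These results improve the bound $\tO(\sqrt{\min\{d,S\}H^2SAK}+H^{2.5}S^2A)$ of \citet{wu} in both terms.
\end{abstract}

\section{Introduction}
A reinforcement learning agent often serves many users in one environment. A routing service, for instance, faces the same roads every day, but each customer trades off time, cost and comfort differently. \emph{Multi-objective reinforcement learning} (MORL) models this by $d$ objectives and a preference that turns them into a scalar reward. \citet{wu} introduced an online version, in which an adversary announces a preference before each episode and the agent competes with the best policy for that preference. For convex combinations of the objectives, they proved the regret bound
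\begin{equation}\label{eq:wu}
\tO\bigl(\sqrt{\min\{d,S\}\,H^2SAK}+H^{2.5}S^2A\bigr),
\end{equation}
where $S$, $A$, $H$ and $K$ count states, actions, steps and episodes.\footnote{Tildes hide powers of $\log(HSAK/\delta)$, where $\delta$ is the failure probability.} Two questions remain.
\begin{enumerate}
\item[(i)] \emph{Which property of the preferences determines the regret?} For discounted problems with a simulator, \citet{wang} recently showed that convex combinations cost $\log d$ rather than $d$. That analysis samples all state-action pairs equally, which an online agent cannot do.
\item[(ii)] \emph{How many episodes are needed before the optimal rate applies?} The first term of \eqref{eq:wu} dominates only when $K\gtrsim H^3S^3A/\min\{d,S\}$. Even with one objective, the best published bound with the optimal leading term for stationary kernels has an additive $HS^2A$ \citep{mvp}.
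\end{enumerate}
We address both questions in two settings.

\paragraph{Setting (i): Stationary Objectives.}
The reward may change arbitrarily between episodes within a class $\cR$, but it is the same at all steps of an episode. The scalarization need not be linear or finitely parametrized. We assume only a bound $D(\eta)$ on the metric entropy of $\cR$.

\paragraph{Contribution (i).}
We determine the minimax regret up to logarithmic factors, for every $D$ and every $K$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For convex combinations it is $H\min\{K,\sqrt{\min\{\log 2d,S\}SAK}\}$, and it is attained in expected polynomial time. The factor $\min\{d,S\}$ in \eqref{eq:wu} is the correct one for box preferences. Arbitrary Lipschitz utilities of two objectives cost no more than a single objective, while three objectives cost polynomially more.

\paragraph{Setting (ii): Step-Dependent Objectives.}
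The reward may also vary arbitrarily from step to step. This contains the full model of \citet{wu}.

\paragraph{Contribution (ii).}
We obtain the same optimal leading term with an additive $\tO(\min\{S,H\}HSA)$ (Theorem~\ref{thm:step}). This is smaller than the additive term of \eqref{eq:wu} by a factor $\sqrt H\max\{S,H\}$. We do not know whether any additive term is needed in this setting.

\paragraph{Paper Layout.}
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:online} and~\ref{sec:step} treat the two settings, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conc} concludes. The appendices contain the proofs.

\section{Preliminaries}\label{sec:prelim}
Let $\cS$ and $\mathcal A$ be the state and action sets, and let $\cZ=\cS\times\mathcal A$. A pair $z\in\cZ$ has an unknown next-state distribution $P_z$, the same at every step. Episodes start at $x_1$ and last $H$ steps. A \emph{reward} is a tuple $r=(r_h)_{h=1}^H$ with $r_h:\cZ\to[0,1]$. It is \emph{stationary} if $r_h$ does not depend on $h$. We write $V_h^\pi(x;r)$ for the expected reward of policy $\pi$ over steps $h,\dots,H$ from state $x$, and $V^*_h(x;r)$ for its maximum, with $V^*_{H+1}=0$. For a distribution $p$, the mean and variance of $f$ are $pf$ and $\Var_pf$. Unmarked norms are sup norms.

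A \emph{profile} is a nonincreasing function $D:(0,1]\to[1,\infty)$. A class $\cR$ \emph{has profile $D$} if, for every $\eta$, some set of at most $e^{D(\eta)}$ rewards approximates each member of $\cR$ to within $\eta$. For a stationary class we take these nets to be stationary. Let $\cR_j$ be such a net at scale $2^{-j}$, with $\cR_0=\{0\}$. Our results are stated in terms of
\begin{equation}\label{eq:rho}
\rho:=\sup_{0<\eta\le1}\ \eta\min\Bigl\{K,\sqrt{\min\{D(\eta),S\}\,SAK}\Bigr\},
\qquad \iota:=\log\frac{4HSAK}{\delta}.
\end{equation}

\section{Online MORL}\label{sec:online}
\paragraph{Problem Setups.}
The agent knows $\cR$ and $K$. Before episode $k$, an adversary reveals a reward $r^k\in\cR$. The choice may depend on $P$ and on all earlier trajectories, policies and random bits. The agent then chooses a policy $\pi^k$ and runs it for one episode. Its regret is
\[
\regret(K):=\sum_{k=1}^K\bigl(V_1^*(x_1;r^k)-V_1^{\pi^k}(x_1;r^k)\bigr).
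\]
In this section $\cR$ is stationary.

\paragraph{Connections to Online Single-Objective RL.}
\citet{settling} removed the burn-in term when each step has its own kernel. Once the visit counts are fixed, their value estimate at step $h+1$ is independent of the samples at step $h$. A stationary kernel must reuse its samples at all steps to attain the optimal dependence on $H$, and this independence is lost. In MORL the adversary can also choose rewards that correlate with the sampling noise, and can steer the visit counts through them.

\subsection{A Sample-Efficient Online Algorithm}
If $\rho>K/8$, any algorithm meets our bounds. So assume $\rho\le K/8$, which forces $\rho\ge\sqrt{SAK}$. Let $J\ge2$ be the even integer with $\epsilon:=2^{-J}\in[2\rho/K,8\rho/K)$. For a large absolute constant $C_0$, set
\[
\Gamma:=\frac{\rho^2}{SAK},\qquad
\gamma:=\frac{C_0\iota^2\Gamma}{\epsilon},\qquad
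m:=\min\Bigl\{H,\Bigl\lceil\frac{3\iota}{\epsilon^2}\Bigr\rceil\Bigr\},\qquad
\alpha:=\frac mH .
\]

\paragraph{Algorithm 1.}
Store the next states observed at each pair $z$ alternately in two streams $Y^0_z$ and $Y^1_z$. In episode $k$, do the following.
\begin{enumerate}
\item \emph{Round the reward.} Choose $\tilde r\in\cR_J$ with $\|\tilde r-r^k\|\le\epsilon$.
\item \emph{Choose streams.} Let the \emph{rounded count} $n_z$ be the largest $n\in\{0,1,2,4,\dots\}$ such that $z$ has been visited at least $2n$ times. Toss a fresh fair coin $\sigma_z$ for each $z$. Let $\hP_z$ be the empirical distribution of the first $n_z$ entries of $Y_z^{\sigma_z}$.
\item \emph{Build the model.} Add an absorbing state $\top$ that pays $2$ per step. Set
\[
\tP_z=(1-\kappa_z)\hP_z+\kappa_z\delta_\top,\qquad \kappa_z=\min\{1,\gamma/n_z\},
\]
with $\kappa_z=1$ if $n_z=0$.
\item \emph{Plan.} Set $U_0=0$. For $i=1,\dots,m$, solve
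\begin{equation}\label{eq:bellman}
Q_i(z)=\tilde r(z)+\tP_z\bigl((1-\alpha)U_i+\alpha U_{i-1}\bigr),\qquad U_i(x)=\max_aQ_i(x,a).
\end{equation}
\item \emph{Act on a random clock.} Set $I_1=m$ and $I_{h+1}=(I_h-\mathrm{Bernoulli}(\alpha))_+$, with independent draws. Play $\pi_h^k(x)\in\arg\max_aQ_{I_h}(x,a)$, or a fixed action if $I_h=0$.
\end{enumerate}

The state $\top$ is a soft version of the fictitious state of R-max \citep{rmax}. It acts as a bonus proportional to $1/n_z$, as in the quasi-optimism of \citet{lee}. Equation \eqref{eq:bellman} plans for a random horizon with mean $H$, a device used in option pricing by \citet{carr}. Its purpose here is statistical: the solution depends on the samples at $z$ only through the $m$ numbers $Q_i(z)$. For each $i$, \eqref{eq:bellman} is a discounted problem and can be solved by linear programming.

\subsection{Theoretical Analysis}
\begin{thm}[Regret bound]\label{thm:upper}
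Let $\cR$ be a stationary class with profile $D$. For all $K\ge1$, all $\delta\in(0,1)$ and every adversary, with probability at least $1-\delta$, Algorithm~1 satisfies
\[
\regret(K)\le C\iota^5H\rho,
\]
where $C$ is an absolute constant.
\end{thm}

\begin{thm}[Regret lower bound]\label{thm:lower}
Let $S\ge8$, $A\ge2$, $H\ge2\log_2S$ and $K\ge1$. For every profile $D$ there is a stationary class with profile $D$ on which every algorithm, against some kernel and adversary, has
\[
\E[\regret(K)]\ge cH\rho/\sqrt{\log(SA)},
\]
where $c>0$ is an absolute constant.
\end{thm}

\begin{rmk}
The bounds match in the worst case over classes with a given profile. A particular class may be easier.
\end{rmk}

\begin{rmk}
An arbitrary sequence of stationary rewards fixed in advance is its own net, with profile $1+\log K$. The agent can then skip the rounding and obtain regret $\tO(H\sqrt{SAK})$ without knowing the class. Any polynomial cost of a rich class is therefore due to the adaptivity of the adversary.
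\end{rmk}

\paragraph{Proof Sketch of Theorem~\ref{thm:upper}.}
The main task is to bound $(\hP_z-P_z)U_i$ along the trajectory.

First, we approximate $U_i$ by a chain of coarser value functions. Level $j$ uses a reward in $\cR_j$ and a clock with at most $4^j$ ticks, and each approximation costs $O(2^{-j}H)$. At this level the samples at $z$ enter through only $O(4^j)$ numbers, and the increment of the chain has total variance about $4^{-j}H^2$. These two factors cancel. Chaining over rewards with such a variance bound is due to \citet{wang}, who uses the leave-one-out argument of \citet{agarwal}. We add the chaining over horizons.

Second, the visit counts depend on the data. Like \citet{settling}, we take a union bound over their $e^{\tO(SA)}$ possible histories. This needs joint concentration across pairs, which leave-one-out estimates do not give, because each depends on the samples of all other pairs. Lemma~\ref{lem:decouple} shows that the random choice of streams restores joint concentration. The full proof is in Appendix~\ref{app:upper}.

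\paragraph{Proof Sketch of Theorem~\ref{thm:lower}.}
A reward chosen with knowledge of $P$ leaks information about $P$, so a lower bound for reward-free exploration does not transfer directly. Our adversary repeatedly aligns the reward with the hidden parameter of a secret action. It adds just enough noise that the reward is independent of which action is secret. The agent must then search all actions again. See Appendix~\ref{app:lower}.

\paragraph{Application to Three Kinds of Preferences.}
Let $\mathbf r:\cZ\to[0,1]^d$ be the vector of objectives.

\begin{cor}\label{cor}
Under the conditions of Theorem~\ref{thm:lower}, the minimax regret, in the worst case over $\mathbf r$, is as follows for all $K$.
\begin{enumerate}
\item For rewards $\langle w,\mathbf r\rangle$ with $w$ in the simplex, it is
\[
\widetilde\Theta\bigl(H\min\{K,\sqrt{\min\{\log2d,S\}\,SAK}\}\bigr).
\]
\item For rewards $\langle w,\mathbf r\rangle$ with $w\in[0,1]^d$ and $\|\mathbf r(z)\|_1\le1$, it is
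\[
\widetilde\Theta\bigl(H\min\{K,\sqrt{\min\{d,S\}\,SAK}\}\bigr).
\]
\item For rewards $f(\mathbf r)$, where $f:[0,1]^d\to[0,1]$ is any $1$-Lipschitz function and $d\ge2$ is a constant, it is
\[
\widetilde\Theta\bigl(H\min\{K,\ (SA)^{1/d}K^{1-1/d},\ S^{1-1/d}\sqrt{AK}\}\bigr).
\]
\end{enumerate}
\end{cor}
The proof is in Appendix~\ref{app:cor}. In the first two cases the rounding step takes expected polynomial time.

\section{Step-Dependent Objectives}\label{sec:step}
\paragraph{Problem Setups.}
The protocol is unchanged, but $r_h$ may now depend on $h$. An inexact clock could collect entirely different rewards. We therefore run Algorithm~1 with $m=H$, so that $\alpha=1$ and $I_h=H+1-h$, and we use $\tilde r_{H+1-i}$ in \eqref{eq:bellman}.

\begin{thm}[Regret bound for step-dependent rewards]\label{thm:step}
Let $\cR$ be any class with profile $D$. For all $K\ge1$, all $\delta\in(0,1)$ and every adversary, with probability at least $1-\delta$, this algorithm satisfies
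\[
\regret(K)\le C\iota^5H\bigl(\rho+\min\{S,H\}\,SA\bigr).
\]
In particular, in the model of \citet{wu} the regret is
\[
\tO\bigl(\sqrt{\min\{\log2d,S\}\,H^2SAK}+\min\{S,H\}\,HSA\bigr).
\]
\end{thm}

\begin{rmk}
By Theorem~\ref{thm:lower}, this is optimal up to logarithms whenever $K\ge\min\{S,H\}^2SA$. For smaller $K$ there may be a gap.
\end{rmk}

\paragraph{Proof Sketch of Theorem~\ref{thm:step}.}
The samples at $z$ now enter through $H$ numbers. We build the coarse half of the chain from true value functions, which involve no samples, and pay for these $H$ numbers only in the fine half. See Appendix~\ref{app:step}.

\section{Related Works}\label{sec:related}
\paragraph{MORL.}
The online model is due to \citet{wu}. The closest analysis is that of \citet{wang}, who obtains the factor $\min\{S,\log ed\}$ for convex combinations in discounted problems with a simulator. \citet{chen} learn a finite list of $M$ rewards without burn-in when each step has its own kernel. Their analysis includes a bound of order $\sqrt{H^3SAK\log M}$, up to logarithms, on the loss while switching between rewards. They ask whether the size of the list can be replaced by the intrinsic complexity of the class. Theorems~\ref{thm:upper} and~\ref{thm:lower} answer the regret analogue of that question for stationary kernels.

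\paragraph{Burn-in Costs.}
The leading term $H\sqrt{SAK}$ for one objective goes back to \citet{azar}. \citet{mvp} reduced the additive term to $HS^2A$. The burn-in-free bound of \citet{settling} is $\tO(\sqrt{H^3SAK})$, which loses $\sqrt H$ on stationary kernels. \citet{zhou} remove even logarithmic dependence on $H$ under a unit total reward, at the price of an additive $S^8A^3$. We do not study that normalization.

\paragraph{Reward-Free Exploration.}
\citet{jin}, \citet{li} and \citet{ridel} study exploration before the reward is known. The transition structure of our hard instance follows \citet{jin}, and rewards indexed by subsets also appear in the lower bound of \citet{wang}. The adaptive adversary and its analysis are what the online problem additionally requires.

\paragraph{Adaptive Data Analysis.}
\citet{blanc} showed that subsampling protects against adaptively chosen queries with short answers. Lemma~\ref{lem:decouple} is in the same spirit. It concerns many datasets, each tested on functions computed from the others.

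\section{Conclusion}\label{sec:conc}
For stationary objectives, the quantity \eqref{eq:rho} gives the minimax regret of online MORL at every sample size, up to logarithmic factors. For step-dependent objectives it gives the leading term. The necessity of the additive term in Theorem~\ref{thm:step} and the correct logarithmic factors remain open.

\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\paragraph{Notations.}
The letter $C$ and the symbol $\lesssim$ stand for absolute constants. We draw all streams in advance as independent i.i.d.\ sequences and reveal their entries as pairs are visited. This does not change the law of the interaction. We write $\tV_h(\cdot;r)$ for the optimal value over steps $h,\dots,H$ under the kernel $\tP$, where $\top$ always pays $2$. All value functions below lie in $[0,2H]$. Put $\zeta=1/(HK^2)$.

For $\eta\ge\epsilon$ we have $\eta K>\rho$, so the minimum in \eqref{eq:rho} is attained by the square root. Hence
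\begin{equation}\label{eq:params}
\min\{D(2^{-j}),S\}\le\Gamma4^j\quad(j\le J),\qquad
\epsilon K\le8\rho,\qquad \Gamma SA/\epsilon\le\rho/2 .
\end{equation}
Also $\Gamma\ge1$, $\epsilon\ge K^{-1/2}$ and $J\le\iota$.

\subsection{Useful Lemmas}
Let $\hat p$ be the empirical distribution of $n$ i.i.d.\ samples from $p$, where $1\le n\le HK$. Put $\mathsf v(f)=\min\{\Var_pf,\Var_{\hat p}f\}$. Call $\hat p$ \emph{$s$-accurate on $f$} if
\[
|(\hat p-p)f|\le\sqrt{s\,\mathsf v(f)/n}+s(\|f\|+1/K)/n .
\]

\begin{lem}[Concentration]\label{lem:conc}
Fix a finite family $\mathcal F$ of functions on $\cS$, and $t\ge0$. With probability at least $1-e^{-t}$, $\hat p$ is $C(1+t+\log|\mathcal F|)$-accurate on every function within $2\zeta$ of a member of $\mathcal F$.
\end{lem}
\begin{proof}
For fixed $g$, the bound $|(\hat p-p)g|\le\sqrt{2s\Var(g)/n}+6s\|g\|/n$ holds with the true variance except with probability $2e^{-s}$, by Bernstein's inequality. It holds with the empirical variance except with probability $3e^{-s}$ \citep[Theorem~1]{ams}. Take a union bound over $\mathcal F$. Moving $g$ by $2\zeta$ changes each of $(\hat p-p)g$, $\sqrt{\mathsf v(g)}$ and $\|g\|$ by at most $4\zeta\le4/(Kn)$.
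\end{proof}

For $b\ge1$ define
\[
B_j=2^{-j}b,\qquad \lambda_j=\frac{B_J}{500B_j^2}=\frac{\epsilon4^j}{500b}.
\]
Suppose that $\hat p$ is $\psi4^j$-accurate on $f^j$ for $j=1,\dots,J$. Suppose also that $\|f^j\|\le3B_j$, where for $j=J/2$ we also allow $\|f^j\|\le b$. Then $\lambda_j(\|f^j\|+1/K)\le1$, and the AM--GM inequality gives
\begin{equation}\label{eq:amgm}
\sum_{j=1}^J|(\hat p-p)f^j|\le\sum_{j=1}^J\Bigl(\lambda_j\mathsf v(f^j)+\frac{2\psi4^j}{\lambda_jn}\Bigr)
=\sum_{j=1}^J\lambda_j\mathsf v(f^j)+\frac{1000J\psi b}{\epsilon n}.
\end{equation}

The next lemma bounds these variances along a trajectory. It is a martingale counterpart of the chained comparison of \citet{wang}. Fix a filtration indexed by $h=1,\dots,T+1$, with conditional mean $\E_h$ and variance $\Var_h$. All processes are bounded and adapted. Given a process $R$, define the \emph{residual} of a process $u$ by
\[
\Delta_h(u)=u_h-R_h-\E_hu_{h+1}\qquad(h\le T).
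\]

\begin{lem}[Chaining along a trajectory]\label{lem:chain}
Given processes $u^0,\dots,u^J,\bar u$ and $\beta\ge0$, put
\[
\xi_h=\beta_h+\sum_{j=1}^J\lambda_j\Var_h(u^j_{h+1}-u^{j-1}_{h+1}).
\]
Assume the following at all times.
\begin{enumerate}
\item[(a)] $|u^j-u^J|\le B_j$ for $j\ge J/2$, $|u^j-\bar u|\le B_j$ for $j<J/2$, and $|u^J-\bar u|\le b$.
\item[(b)] $|\Delta_h(u^J)|\le\xi_h$, $\Delta_h(\bar u)\ge-\xi_h$, and $\Delta_h(u^j)\ge-\xi_h-e_h^j$, where $e^j_h\ge0$ and $\E\sum_he_h^j\le B_j$.
\end{enumerate}
Then, with $\omega=\E(\bar u_1-u_1^J)_++\E|\bar u_{T+1}-u^J_{T+1}|$,
\[
\E\sum_h\xi_h\le2\,\E\sum_h\beta_h+J\epsilon b+\omega .
\]
\end{lem}
In this appendix we always take $\bar u=u^J$, so that $\omega=0$.
\begin{proof}
Let $\Xi=\E\sum_h\xi_h$, $X=3\Xi+\omega$ and $\mathcal D(u)=\E\sum_h|\Delta_h(u)|$. Telescoping gives
\[
\E\sum_h\bigl(\Delta_h(u)-\Delta_h(u')\bigr)=\E(u-u')_1-\E(u-u')_{T+1}.
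\]
So the expected sums of residuals of $u^J$, $\bar u$ and $u^j$ are at most $\Xi$, $\Xi+\omega$ and $\Xi+\omega+2B_j$. Since $|x|\le x+2y$ whenever $x\ge-y$ and $y\ge0$, condition (b) gives
\[
\mathcal D(u^J),\ \mathcal D(\bar u)\le X,\qquad \mathcal D(u^j)\le4B_j+X .
\]
For $f=u-u'$, let $\mathcal V(f)=\E\sum_h\Var_hf_{h+1}$. Then
\[
\mathcal V(f)=\E f_{T+1}^2-\E f_1^2+\E\sum_h\bigl(f_h^2-(\E_hf_{h+1})^2\bigr)
\le\E f_{T+1}^2+2\sup|f|\,\bigl(\mathcal D(u)+\mathcal D(u')\bigr).
\]
For $j\ne J/2$ we have $|u^j-u^{j-1}|\le3B_j$, so $\mathcal V(u^j-u^{j-1})\le81B_j^2+12B_jX$.

For $j=J/2$, split $u^j-u^{j-1}$ into $u^j-u^J$, $u^J-\bar u$ and $\bar u-u^{j-1}$. Their values of $\mathcal V$ are at most $9B_j^2+4B_jX$, $5bX$ and $36B_j^2+8B_jX$. Hence $\mathcal V(u^j-u^{j-1})\le135B_j^2+51bX$.

Finally, $\lambda_jB_j^2=\epsilon b/500$, $\sum_j\lambda_jB_j\le2/500$ and $\lambda_{J/2}b=1/500$. Therefore
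\[
\Xi\le\E\sum_h\beta_h+0.27J\epsilon b+0.15(3\Xi+\omega),
\]
and the claim follows by rearranging.
\end{proof}

\begin{lem}[Decoupling by coins]\label{lem:decouple}
Let $\cZ$ have $N$ elements. Let $(Y_z^0,Y_z^1)_{z\in\cZ}$ be $2N$ independent random elements, where $Y_z^0$ and $Y_z^1$ have law $\mu_z$. Write $Y^\sigma=(Y_z^{\sigma_z})_z$. For each $z$, let $F_z\ge0$ be a function of $(y_{z'})_{z'\in\cZ}$ such that $\int F_z\,d\mu_z(y_z)\le1$ for all values of the other coordinates. Fix $\theta\in(0,1/e]$, and let $\ell_z$ be the least $\ell\ge0$ with
\[
\Pr_\sigma\{F_z(Y^\sigma)>e^\ell\}\le\theta,
\]
where $\sigma$ is uniform on $\{0,1\}^\cZ$ and $Y$ is held fixed. Then, with probability at least $1-e^{-t}$ over $Y$,
\[
\sum_z\ell_z\le N\log(2/\theta)+32(N+t)\log(1/\theta).
\]
\end{lem}
\begin{proof}
Let $\cI$ contain each $z$ independently with probability $p=1/(8\log(1/\theta))$. For $z\in\cI$, let $G_z$ be the average of $F_z(Y^{\sigma\oplus z})$ over the coins outside $\cI$, where $\sigma\oplus z$ is $\sigma$ with coin $z$ flipped. Put
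\[
\Phi=\E_{\cI,\sigma}\sum_{z\in\cI}\log(1+G_z).
\]

\emph{Upper bound on $\Phi$.} Fix $\cI$ and $\sigma_\cI$, and condition on all elements except $(Y_z^{1-\sigma_z})_{z\in\cI}$. Among the excepted elements, $G_z$ depends only on $Y_z^{1-\sigma_z}$. So the $G_z$ are conditionally independent with means at most one, and $\E_Y\prod_{z\in\cI}(1+G_z)\le2^N$. Jensen's inequality gives $\E_Ye^\Phi\le2^N$. Thus $\Phi\le N+t$ with probability at least $1-e^{-t}$.

\emph{Lower bound on $\Phi$.} Fix $Y$, and fix $z$ with $\ell_z>0$. By minimality, $\Pr_\sigma\{F_z(Y^\sigma)\ge e^{\ell_z}\}>\theta$. So there are a bit $s$ and a set $E\subseteq\{0,1\}^{\cZ\setminus z}$ of density at least $\theta$ such that $F_z\ge e^{\ell_z}$ whenever coin $z$ equals $s$ and the other coins lie in $E$.

Let $\nu$ be uniform on $E$, and let $\cI'=\cI\setminus z$. Shearer's inequality \citep{shearer} says that the expected entropy of the marginal $\nu_{\cI'}$ is at least $p$ times the entropy of $\nu$. Hence
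\[
\E\,\mathrm{KL}(\nu_{\cI'}\,\|\,\mathrm{uniform})\le p\log(1/\theta)=1/8 .
\]
The density of $\nu_{\cI'}$ with respect to the uniform law is $\phi=\Pr(E\mid\sigma_{\cI'})/\Pr(E)$. Pinsker's and Jensen's inequalities give $\E_{\cI',\sigma}(1-\phi)_+\le1/4$. So $\phi\ge1/2$ with probability at least $1/2$.

Independently, $z\in\cI$ and $1-\sigma_z=s$ with probability $p/2$. When all these events occur, $G_z\ge\theta e^{\ell_z}/2$. Therefore
\[
\Phi\ge\frac p4\sum_z\bigl(\ell_z-\log(2/\theta)\bigr),
\]
where terms with $\ell_z=0$ may be included because they are negative. Combine the two bounds.
\end{proof}

For the next lemma, consider \eqref{eq:bellman} with any stationary reward $r$, any $1\le m\le H$ and $\alpha=m/H$. Let $s_m=H/\sqrt m$ if $m<H$, and $s_H=0$. Define the \emph{smoothed value} $W_h=\E\,U_{I_h}$, where the mean is over the clock only.

\begin{lem}[Random clocks]\label{lem:clock}
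For $0\le i\le m$ and $1\le h\le H+1$,
\[
\|U_i-\tV_h(\cdot;r)\|\le2|i/\alpha-(H+1-h)|+2s_m,\qquad
\|W_h-\tV_h(\cdot;r)\|\le2s_m .
\]
Moreover, $\sum_{h\le H}\Pr(I_h=0)\le s_m$, and for all $(x,a)$,
\begin{equation}\label{eq:super}
W_h(x)\ge\Pr(I_h>0)\,r(x,a)+\tP_{x,a}W_{h+1}.
\end{equation}
\end{lem}
\begin{proof}
Let $T_i$ be the number of steps for which a clock started at $i$ stays positive. It is a sum of $i$ geometric variables, with mean $i/\alpha$ and variance $i(1-\alpha)/\alpha^2\le s_m^2$. By \eqref{eq:bellman}, $U_i$ is the optimal expected reward collected before the clock expires.

A policy for the fixed horizon can be run under the clock, and a policy for the clock can be run for a fixed horizon by simulating the clock. Rewards lie in $[0,2]$, so
\[
\|U_i-\tV_h\|\le2\,\E|T_i-(H+1-h)|.
\]
This gives the first bound. The time left at step $h$ on a clock started at $m$ is $(T_m-h+1)_+$, which is within $|T_m-H|$ of $H+1-h$. Averaging over $I_h$ gives the second bound. Next, $\sum_{h\le H}\Pr(I_h=0)=\E(H-T_m)_+\le s_m$. Finally, \eqref{eq:super} is the mean of the inequality
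\[
U_{I_h}(x)\ge\mathbf1\{I_h>0\}\,r(x,a)+\tP_{x,a}\E[U_{I_{h+1}}\mid I_h].\qedhere
\]
\end{proof}

\subsection{Good Events}
A vector $\bn$ of rounded counts and a tuple $y$ of one stream per pair determine a model $\tP$. In this model, for $1\le j<J$, let $W^j_h(r)$ be the smoothed value for reward $r$ and a clock with $m_j=\min\{H,4^j\}$ ticks. Let $W^0_h=0$, and let $U_i(r)$ use the algorithm's clock, with $m_J=m$. Note that $s_{m_j}\le2^{-j}H$ for $1\le j\le J$.

The \emph{links of level $j$} are the following functions, restricted to $\cS$:
\[
W_h^j(r)-W_h^{j-1}(r')\quad(j<J),\qquad U_i(r)-W_h^{J-1}(r')\quad(j=J).
\]
Here $r\in\cR_j$, $r'\in\cR_{j-1}$, $h\le H+1$ and $0\le i\le m$. Let $\psi_z(\bn,y)$ be the least $\psi\ge0$ such that $\hP_z$ is $\psi4^j$-accurate on all links of every level $j$. Set $\psi_z=0$ if $n_z=0$.

\begin{lem}[Leaving one pair out]\label{lem:loo}
Fix $\bn$ and the streams of all pairs other than $z$. There is an absolute constant $C_1$ such that, over the stream of $z$,
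\[
\Pr\{\psi_z>C_1(\iota^2\Gamma+t)\}\le e^{-t}\qquad(t\ge0).
\]
\end{lem}
\begin{proof}
By Lemma~\ref{lem:conc} and a union bound over $j$, it suffices to approximate the links of level $j$ to within $2\zeta$ by a family of log-size $O(\iota^2\Gamma4^j)$ that does not depend on the stream of $z$.

If $S\le\Gamma4^j$, a grid in $[-2H,2H]^\cS$ will do. Otherwise \eqref{eq:params} gives $\log(|\cR_j||\cR_{j-1}|)\le2\Gamma4^j$. Fix a clock and a reward. Replace the equations for $Q_i(z)$ in \eqref{eq:bellman} by $Q_i(z)=q_i$, where $q$ has one entry in $[0,2H]$ per tick. By contraction this system has a unique solution $U^q$, which does not involve the stream of $z$. It equals $U$ when $q_i=Q_i(z)$ for all $i$.

The differences $g_i=\|U_i^q-U_i^{q'}\|$ satisfy $g_0=0$ and
\[
g_i\le\max\{\|q-q'\|,\ (1-\alpha)g_i+\alpha g_{i-1}\}.
\]
By induction $g_i\le\|q-q'\|$, and the same bound holds for smoothed values. Let the two vectors $q$ occurring in a link range over $\zeta$-grids. The resulting family has log-size at most $2\Gamma4^j+C\iota m_j\lesssim\iota^2\Gamma4^j$.
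\end{proof}

Let $\bn^k$ and $\sigma^k$ be the counts and coins of episode $k$, and put $\psi_z^k=\psi_z(\bn^k,Y^{\sigma^k})$. Let $\E^k$ be the expectation given everything that precedes the drawing of the clock in episode $k$.

For the analysis, update the rounded counts after every step. Let $p^k$ be the conditional probability that they change during episode $k$. Let $X_z^k$ be the number of visits to $z$ in episode $k$ that begin while the counts still equal $\bn^k$, divided by $\max\{1,n_z^k\}$. Consider the following events.
\begin{itemize}
\item[$G_1$:] For each pair, each of its streams, each power of two $n\le HK$ and each $1\le j\le J$, the first $n$ samples are $C\iota\Gamma4^j$-accurate on all functions $V_h^*(\cdot;r)-V_h^*(\cdot;r')$ with $r\in\cR_j$ and $r'\in\cR_{j-1}$.
\item[$G_2$:] $\sum_z\max_k\psi_z^k\le C\iota^3\Gamma SA$.
\item[$G_3$:] $\sum_k\E^kX_z^k\le C\iota$ for all $z$, $\sum_kp^k\le C\iota SA$, and
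\[
\sum_k\bigl(\E^kV_1^{\pi^k}(x_1;r^k)-V_1^{\pi^k}(x_1;r^k)\bigr)\le CH\sqrt{K\iota}.
\]
\end{itemize}
The constants here do not depend on $C_0$.

\begin{lem}[The good events are likely]\label{lem:good}
$\Pr(G_1\cap G_2\cap G_3)\ge1-\delta$.
\end{lem}
\begin{proof}
\emph{Event $G_1$.} Its functions are deterministic. By \eqref{eq:params}, either they or a grid in $[-H,H]^\cS$ form a family of log-size $O(\iota\Gamma4^j)$. Lemma~\ref{lem:conc} and a union bound give failure probability at most $\delta/4$.

\emph{Event $G_2$.} Each rounded count increases at most $L=\lfloor\log_2HK\rfloor$ times. A \emph{schedule} lists the pairs in the order of these increases. There are at most $(SA+1)^{SAL}\le e^{C\iota^2SA}$ schedules, and each passes through at most $SAL+1$ count vectors.

For a fixed schedule, let $F_z(y)$ be the average over its count vectors $\bn$ of
\[
\frac12\exp\Bigl(\frac{\psi_z(\bn,y)}{2C_1}-\frac{\iota^2\Gamma}{2}\Bigr).
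\]
By Lemma~\ref{lem:loo}, $F_z$ meets the hypothesis of Lemma~\ref{lem:decouple}. Apply that lemma with $\theta=\delta/(8SAK)$ and $t=C\iota^2SA$, and take a union bound over schedules. With probability at least $1-\delta/8$, for every schedule the numbers
\[
\bar\psi_z=C_1\iota^2\Gamma+2C_1\bigl(\ell_z+\log(2SAL+2)\bigr)
\]
satisfy $\sum_z\bar\psi_z\lesssim\iota^3\Gamma SA$. By the definition of $\ell_z$, we have $\Pr_\sigma\{\psi_z(\bn,Y^\sigma)>\bar\psi_z\}\le\theta$ for every $\bn$ on that schedule.

Let $\hat\psi_z^k$ be the least number that $\psi_z(\bn^k,Y^\sigma)$ exceeds with probability at most $\theta$ over $\sigma$. It is determined before $\sigma^k$ is drawn. So $\psi_z^k\le\hat\psi_z^k$ for all $k,z$, except with probability $\delta/8$. Every $\bn^k$ lies on the realized schedule, so $\hat\psi^k_z$ is at most the $\bar\psi_z$ of that schedule. This proves $G_2$.

\emph{Event $G_3$.} At most $2\max\{1,n\}$ visits to $z$ begin while its rounded count is $n$. Hence $X_z^k\le2$ and $\sum_kX_z^k\le2(L+1)$. At most $SAL$ episodes change the counts. For adapted variables $X^k\in[0,2]$ we have $\E^ke^{-X^k/2}\le e^{-\E^kX^k/4}$. Markov's inequality then gives $\sum_k\E^kX^k\le2\sum_kX^k+4t$, except with probability $e^{-t}$. This yields the first two bounds, and Azuma's inequality yields the third, with total failure probability at most $\delta/2$.
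\end{proof}

\subsection{Regret Decomposition}
Fix an episode $k$. Choose $r^{(j)}\in\cR_j$ within $2^{-j}$ of $r^k$, with $r^{(0)}=0$ and $r^{(J)}=\tilde r$. Then $\|r^{(j)}-\tilde r\|\le2^{1-j}$.

\begin{lem}[Approximate optimism]\label{lem:opt}
On $G_1$, whether or not the rewards are stationary,
\[
\tV_1(x_1;\tilde r)\ge V_1^*(x_1;\tilde r)-8J\epsilon H .
\]
\end{lem}
\begin{proof}
Hold the model fixed. Run an optimal policy for $(P,\tilde r)$ in the following auxiliary process. At each step, at pair $z_h=(x_h,a_h)$, an alarm rings with probability $\kappa_{z_h}$. Let $\tau$ be the first step at which it rings, and let $\chi_h=\mathbf1\{\tau>h\}$. Draw $x_{h+1}$ from $\hP_{z_h}$ if $\chi_h=1$, and from $P_{z_h}$ otherwise. The filtration at time $h$ includes the alarm of step $h$. Put $R_h=\tilde r_h(z_h)$.

Moving to $\top$ at the first alarm would produce the kernel $\tP$ and would earn at least one more unit at each later step. Therefore
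\begin{equation}\label{eq:gain}
\tV_1(x_1;\tilde r)-\E\sum_hR_h\ \ge\ \E(H-\tau)_+\ \ge\ \E\sum_h(H-h)\chi_h\kappa_{z_h}.
\end{equation}
Let $u_h^j=V_h^*(x_h;r^{(j)})$. The Bellman equation gives
\[
\Delta_h(u^j)\ge(r_h^{(j)}-\tilde r_h)(z_h)-\chi_h(\hP_{z_h}-P_{z_h})V^*_{h+1}(\cdot;r^{(j)}),
\]
with equality for $j=J$. In particular $\Delta_H(u^J)=0$.

For each power of two $t<H$, apply Lemma~\ref{lem:chain} to the steps with $t\le H-h<2t$, taking $b=4t$ and $e_h^j=2^{1-j}$. At most $2t$ steps remain, so $\|V_h^*(\cdot;r^{(j)})-V_h^*(\cdot;\tilde r)\|\le B_j$, which gives (a).

For (b), write $V^*_{h+1}(\cdot;r^{(j)})$ as the sum of its increments from level $0$, and use $G_1$ and \eqref{eq:amgm} with the empirical variance. When $\chi_h=1$ we have $\kappa_{z_h}=\gamma/n_{z_h}$. For large $C_0$, the last term of \eqref{eq:amgm} is then at most $t\kappa_{z_h}/2$. So (b) holds with $\beta_h=(H-h)\chi_h\kappa_{z_h}/2$.

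The values of $t$ sum to at most $2H$, so
\[
V_1^*(x_1;\tilde r)-\E\sum_hR_h=\E\sum_h\Delta_h(u^J)\le\E\sum_h(H-h)\chi_h\kappa_{z_h}+8J\epsilon H .
\]
Compare this with \eqref{eq:gain}.
\end{proof}

\begin{lem}[Overestimation in one episode]\label{lem:over}
\[
U_m(x_1)-\E^kV_1^{\pi^k}(x_1;\tilde r)\lesssim\iota\epsilon H+Hp^k+H\sum_z\Bigl(\gamma+\frac{\iota\psi^k_z}{\epsilon}\Bigr)\E^kX_z^k .
\]
\end{lem}
\begin{proof}
Work under $\E^k$ with the real trajectory, revealing $(I_h,x_h)$ at time $h$. Given the past, $I_{h+1}$ and $x_{h+1}\sim P_{z_h}$ are independent.

\emph{Stopping.} Let $o_h=I_h/\alpha-(H+1-h)$ be the offset of the clock, so that $o_1=0$. Let $\tau$ be the first step at whose start $|o_h|>\epsilon H$ or the rounded counts differ from $\bn^k$. Set $\tau=H+1$ if there is none.

If $m=H$, the offset is always zero. Otherwise $m\ge3\iota/\epsilon^2$. The event $|o_h|>\epsilon H$ then requires a binomial variable of mean at most $m$ to deviate by more than $\epsilon m$. This has probability at most $2e^{-\epsilon^2m/3}\le2e^{-\iota}$. Also, the offset moves by at most $H/m\le\epsilon H$ per step. In both cases,
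\[
\Pr(\tau\le H)\le p^k+\epsilon,\qquad |o_h|\le2\epsilon H\quad(h\le\tau).
\]

\emph{The chain.} For $h\le\tau$, let $u_h^j=g_h^j(x_h)$, where
\[
g_h^j=W_h^j(r^{(j)})\quad(j<J),\qquad g_h^J=U_{I_h}.
\]
For $h<\tau$, let $R_h=\tilde r(z_h)\mathbf1\{I_h>0\}$. From time $\tau$ on, freeze every $u^j$ and set $R_h=\beta_h=0$. For $h\le\tau$, Lemma~\ref{lem:clock} gives
\[
\|g_h^j-\tV_h(\cdot;\tilde r)\|\le4\cdot2^{-j}H\quad(j<J),\qquad
\|g_h^J-\tV_h(\cdot;\tilde r)\|\le6\epsilon H .
\]
So condition (a) of Lemma~\ref{lem:chain} holds with $b=10H$, and the links $f_h^j=g_h^j-g_h^{j-1}$ have norm at most $3B_j$.

\emph{Residuals.} Let $h<\tau$ and $z=z_h$. Since $g^0=0$, every level $l$ satisfies
\[
|(\tP_z-P_z)g^l_{h+1}|\le2H\kappa_z+\mathbf1\{\kappa_z<1\}\sum_j|(\hP_z-P_z)f^j_{h+1}|.
\]
Apply \eqref{eq:amgm} with the true variance and average over $I_{h+1}$. By the law of total variance, $\E_h\Var_{P_z}f^j_{h+1}\le\Var_h(u^j_{h+1}-u^{j-1}_{h+1})$. Thus $\E_h|(\tP_z-P_z)g^l_{h+1}|\le\xi_h$ if we take
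\[
\beta_h=\frac{2H\gamma+10^4J\psi_z^kH/\epsilon}{\max\{1,n_z^k\}} .
\]
The action is greedy, so $\Delta_h(u^J)=\E_h(\tP_z-P_z)g^J_{h+1}$ and $|\Delta_h(u^J)|\le\xi_h$. For $1\le j<J$, inequality \eqref{eq:super} gives $\Delta_h(u^j)\ge-\xi_h-e_h^j$. Here $e_h^j$ is $2^{1-j}$ plus the probability that the clock of level $j$ is zero at step $h$. By Lemma~\ref{lem:clock}, $\sum_he_h^j\le3\cdot2^{-j}H\le B_j$. For $j=0$ take $e^0_h=1$. So (b) holds.

\emph{Conclusion.} Telescoping gives
\[
U_m(x_1)=\E^k\sum_h\Delta_h(u^J)+\E^k\sum_hR_h+\E^ku_\tau^J .
\]
By Lemma~\ref{lem:chain}, the first term is at most $2\E^k\sum_h\beta_h+10J\epsilon H$. The second is at most $\E^kV_1^{\pi^k}(x_1;\tilde r)$. The third is at most $6\epsilon H+2H\Pr(\tau\le H)$, because $\tV_{H+1}=0$. Every visit to $z$ before $\tau$ is counted in $X_z^k$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
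Work on $G_1\cap G_2\cap G_3$. Replacing $r^k$ by $\tilde r$ changes any value by at most $\epsilon H$. Lemmas~\ref{lem:clock} and~\ref{lem:opt} give $V_1^*(x_1;\tilde r)\le U_m(x_1)+(8J+2)\epsilon H$. Summing Lemma~\ref{lem:over} over $k$ and using $G_3$, we obtain
\begin{equation}\label{eq:final}
\regret(K)\lesssim\iota\epsilon HK+H\sqrt{K\iota}+\iota HSA\gamma+\frac{\iota^2H}{\epsilon}\sum_z\max_k\psi_z^k .
\end{equation}
By $G_2$ and \eqref{eq:params}, each term is $O(\iota^5H\rho)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:step}}\label{app:step}
Now $U_i=\tV_{H+1-i}(\cdot;\tilde r)$. Put $\Gamma'=\Gamma+\epsilon\min\{S,H\}$, and define
\[
g_h^j(r)=\begin{cases}V_h^*(\cdot;r),&j<J/2,\\ \tV_h(\cdot;r),&j\ge J/2.\end{cases}
\]
Redefine the links of level $j$ as $g_h^j(r)-g_h^{j-1}(r')$ with $r\in\cR_j$ and $r'\in\cR_{j-1}$. Define $\psi_z$ from these links as before.

\emph{Lemma~\ref{lem:loo} holds with $\Gamma'$ in place of $\Gamma$.} If $S\le\Gamma'4^j$, use a grid in $[-2H,2H]^\cS$. Otherwise $\log(|\cR_j||\cR_{j-1}|)\le2\Gamma4^j$. For $j<J/2$ the links are deterministic, and nothing more is needed.

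For $j\ge J/2$ we have $\epsilon4^j\ge1$, so $\min\{S,H\}\le\Gamma'4^j<S$ and hence $H\le\Gamma'4^j$. Replace the $H$ values $Q_i(z)$ by grid points, as in the proof of Lemma~\ref{lem:loo}. This gives a family of log-size $O(\iota\Gamma'4^j)$. Consequently Lemma~\ref{lem:good} holds with $\Gamma'$ in $G_2$. The event $G_1$ and Lemma~\ref{lem:opt} are unchanged.

\emph{Lemma~\ref{lem:over} holds on $G_1$.} Repeat its proof with the same $\tau$, $b$ and $\beta$, and with
\[
u_h^j=g_h^j(r^{(j)})(x_h),\qquad \bar u_h=V_h^*(x_h;\tilde r),\qquad R_h=\tilde r_h(z_h),\qquad e_h^j=2^{1-j},
\]
all stopped at $\tau$. Values are $H$-Lipschitz in the reward and lie in $[0,2H]$. This gives (a) and the norm conditions of \eqref{eq:amgm}.

The Bellman equation for $P$ gives $\Delta_h(\bar u)\ge0$, and $\Delta_h(u^j)\ge-e_h^j$ for $j<J/2$. For $j\ge J/2$, the function $g^j_{h+1}(r^{(j)})$ is a sum of links and satisfies the Bellman equation for $\tP$. So (b) follows as before. By Lemma~\ref{lem:opt}, the extra term in Lemma~\ref{lem:chain} satisfies $\omega\le8J\epsilon H+2Hp^k$, which the bound absorbs.

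Thus \eqref{eq:final} still holds. Its last term is now $O(\iota^5H\Gamma'SA/\epsilon)$, and
\[
\Gamma'SA/\epsilon\le\rho/2+\min\{S,H\}SA.
\]
The bound for simplex preferences follows from the profile computed in Appendix~\ref{app:cor}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Symbols introduced in this appendix are local to it.

\paragraph{Hard instance.}
Fix $\eta\in(0,1]$ and an integer $1\le\ell\le S/4$. Take a deterministic complete binary tree whose number of leaves lies in $(S/8,S/4]$. The first action moves left and all others move right. Call a pair of a leaf and an action an \emph{arm}. The number $M$ of arms satisfies $SA/8\le M\le SA$ and $M\ge\max\{4,\ell\}$.

Add $2\ell$ absorbing \emph{outcomes} $(i,s)$ with $i\le\ell$ and $s=\pm1$. Any remaining states are unreachable. Arm $a$ has a parameter $\theta_a\in[-1,1]^\ell$ and leads to $(i,s)$ with probability $(1+\alpha s\theta_{a,i})/(2\ell)$, where $\alpha\le1/2$.

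For $v\in\{\pm1\}^\ell$, let $r_v$ pay $\eta$ at the outcomes $(i,v_i)$ and zero elsewhere. Each episode pulls one arm and then spends the same number $H'\ge H/2$ of steps at an outcome. So the value of arm $a$ under $r_v$ is
\begin{equation}\label{eq:arm}
H'\eta(1+\alpha c_a)/2,\qquad c_a:=\langle v,\theta_a\rangle/\ell .
\end{equation}
We put a prior on the kernel, so we may assume that the agent is deterministic.

\begin{lem}[Searching for an arm]\label{lem:search}
Let $\mathcal U$ be a set of at least $M/2$ arms. Let $\mathbb Q$ and $(\mathbb Q_a)_{a\in\mathcal U}$ be laws of $T$ episodes, under which all conditional outcome probabilities lie in $[(1-\alpha)/(2\ell),(1+\alpha)/(2\ell)]$. Suppose that, given any past, the outcome of any arm other than $a$ has the same law under $\mathbb Q$ and $\mathbb Q_a$. Let $N_a$ count the pulls of $a$. If $\alpha^2T\le M/512$, then
\[
\frac1{|\mathcal U|}\sum_{a\in\mathcal U}\E_{\mathbb Q_a}N_a\le T\Bigl(\frac1{|\mathcal U|}+\frac18\Bigr).
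\]
\end{lem}
\begin{proof}
Two admissible outcome laws have KL divergence at most their $\chi^2$ divergence, which is at most $8\alpha^2$. The chain rule and Pinsker's inequality give
\[
\E_{\mathbb Q_a}N_a\le\E_{\mathbb Q}N_a+T\sqrt{4\alpha^2\E_{\mathbb Q}N_a}.
\]
Average over $a$, using concavity and $\sum_aN_a\le T$.
\end{proof}

\begin{lem}[Regret on the hard instance]\label{lem:hard}
For every algorithm, the following hold for some kernel of the above form.
\begin{enumerate}
\item[(a)] A single fixed reward $r_v$ forces expected regret $\Omega(\eta H\min\{K,\sqrt{SAK}\})$.
\item[(b)] If $\ell\ge128\log(SA)$, an adaptive adversary using the rewards $r_v$ forces expected regret $\Omega(\eta H\min\{K,\sqrt{\ell SAK}\})$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $\alpha=\frac1{50}\min\{1,\sqrt{M/K}\}$. Give a uniformly random arm the parameter $v$, and give all others the parameter $0$. Apply Lemma~\ref{lem:search} to all arms, with all parameters zero under $\mathbb Q$. The good arm is pulled at most $3K/8$ times in expectation, and \eqref{eq:arm} gives the claim.

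(b) Let $\alpha=\frac1{50}\min\{1,\sqrt{M\ell/K}\}$, and let all $\theta_{a,i}$ be independent uniform signs. Split the episodes into at most $\lfloor\ell/2\rfloor$ phases, each of length $T\le3K/\ell+1$. Then $\alpha^2T\le M/625$. Each phase uses one \emph{secret arm} and one reward $r_v$. The set $\mathcal U$ of arms that have not yet been secret always has at least $M/2$ members.

\emph{The adversary.} At the start of a phase, let $n_{a,i}$ be the number of outcomes $(i,\pm1)$ seen from arm $a$, and let $t_{a,i}$ be the sum of their signs. Put
\[
\mu_{a,i}=\tanh(t_{a,i}\operatorname{artanh}\alpha).
\]
The adversary draws $a^*$ uniformly from $\mathcal U$. It forms $v$ from $\theta_{a^*}$ as follows: each coordinate $i$ that agrees with the sign of $\mu_{a^*,i}$ is flipped independently with probability $|\mu_{a^*,i}|/(1+|\mu_{a^*,i}|)$.

Let $\mathcal H$ be the history before the phase, together with the earlier secret arms and their parameters. Earlier rewards depend on the parameters only through those arms and the observed outcomes. So, given $\mathcal H$, Bayes' rule shows that the signs $\theta_{a,i}$ with $a\in\mathcal U$ are independent with means $\mu_{a,i}$. The flips make $v$ uniform given $\mathcal H$, $a^*$ and $(\theta_a)_{a\ne a^*}$. Coordinate $i$ is flipped with total probability $|\mu_{a^*,i}|/2$.

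\emph{The secret arm is good.} Given $\theta$, the process $t_{a,i}-\alpha\theta_{a,i}n_{a,i}$ is a martingale with second moment at most the mean of $n_{a,i}$. Hence $\E|t_{a,i}|\le\sqrt{\E n_{a,i}}+\alpha\E n_{a,i}$. Since $|\mu_{a,i}|\le2\alpha|t_{a,i}|$ and $\sum_{a,i}n_{a,i}\le K$,
\[
1-\E c_{a^*}=\frac1\ell\,\E\sum_i|\mu_{a^*,i}|\le\frac{4\alpha}{M\ell}\bigl(\sqrt{M\ell K}+\alpha K\bigr)\le\frac14 .
\]

\emph{The other arms are poor.} The vector $v$ is uniform and independent of their parameters. The sub-Gaussian maximal inequality gives
\[
\E\max\bigl\{0,\max_{a\ne a^*}c_a\bigr\}\le\sqrt{2\log(M)/\ell}\le1/8 .
\]

\emph{The secret arm is hard to find.} Given $(\mathcal H,v)$, the arm $a^*$ is still uniform on $\mathcal U$. Let $\mathbb Q_a$ be the conditional law of the phase when $a^*=a$. Let $\mathbb Q$ be its law when $r_v$ is announced and all parameters follow their posterior given $\mathcal H$. Under both laws the parameters of different arms are independent, and only the law of $\theta_a$ differs. So Lemma~\ref{lem:search} applies. As $|\mathcal U|\ge\ell/2\ge8$, it gives $\E N_{a^*}\le T/4$.

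Combining the three estimates, the arms $a_1,\dots,a_T$ pulled in the phase satisfy
\[
\E\sum_{t=1}^T(c_{a^*}-c_{a_t})\ge\frac{3T}4-\frac T4-\frac T8=\frac{3T}8 .
\]
Sum over phases and use \eqref{eq:arm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\eta$ that attains at least half of the supremum in \eqref{eq:rho}. Let $\ell=\min\{\lfloor D(\eta)\rfloor,\lfloor S/4\rfloor\}$, so that $\ell\ge\min\{D(\eta),S\}/8$. The class $\{r_v\}$ has profile $D$: it is its own net at scales up to $\eta$, and $\{0\}$ is a net at larger scales. If $\ell\ge128\log(SA)$, apply Lemma~\ref{lem:hard}(b). Otherwise apply part (a), which loses a factor $O(\sqrt{\log(SA)})$.
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
For each upper bound we give a profile and apply Theorem~\ref{thm:upper}. For each lower bound we realize the rewards $r_v$ in the class, with the largest possible $\ell\le S/4$, and apply Lemma~\ref{lem:hard}(b). If this $\ell$ is below $128\log(SA)$, we instead use Lemma~\ref{lem:hard}(a) with $\eta=1$, which needs only one objective.

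\emph{Simplex.} We use Maurey's sampling argument, as does \citet{wang}. Draw $q=\lceil\log(4SAH)/(2\eta^2)\rceil$ objectives independently from $w$ and average them. By Hoeffding's inequality, the average is within $\eta$ of $\langle w,\mathbf r\rangle$ with probability at least $1/2$, even for step-dependent objectives. There are at most $d^q$ such averages, so $D(\eta)=1+q\log d$ is a profile. It satisfies
\[
\eta^2\min\{D(\eta),S\}\lesssim\min\{\log(2d)\log(4SAH),S\}.
\]
Repeating the draw until it succeeds implements the rounding. For the lower bound, take $\eta=1$ and $2^\ell\le d$, and let the objectives be the $r_v$.

\emph{Box.} Rounding $w$ to a grid gives the profile $D(\eta)=d\log(3/\eta)$, and $\eta^2D(\eta)\lesssim d$. For the lower bound, take $\eta=1$ and $2\ell\le d$, and let the objectives be the indicators of the outcomes.

\emph{Lipschitz utilities.} The $1$-Lipschitz functions from $[0,1]^d$ to $[0,1]$ have sup-norm entropy at most $C_d\eta^{-d}$ \citep{kt}. For $K\ge SA$, the supremum in \eqref{eq:rho} is attained up to constants at $\eta=\max\{(SA/K)^{1/d},S^{-1/d}\}$. For $K<SA$ it equals $K$. This gives the stated rate.

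For the lower bound, map the $2\ell$ outcomes to distinct points of a grid of spacing $\eta$ in $[0,1]^d$, and map all other states to one further grid point. This allows $\ell=\Omega(\min\{\eta^{-d},S\})$. Any assignment of the values $0$ and $\eta$ to these points extends to a $1$-Lipschitz function into $[0,1]$, so the class contains every $r_v$. \qed

\section{Discussion on the Lower Bound of Wu et al.}
\citet[Theorem~2]{wu} state a lower bound $\Omega(\sqrt{\min\{d,S\}H^2SAK})$. Corollary~\ref{cor} shows that it cannot hold for simplex preferences: take $d=S$ large, with $A$, $H$ and $K$ polynomial in $S$. \citet{wang} has pointed out the cause in the exploration lower bound from which it is derived. The objectives there are indicators of states, so simplex weights shrink the differences in reward by a factor of order $d$.

There is a second difficulty in passing from exploration to regret. The adversary in that reduction uses the true kernel, so an exploration algorithm cannot simulate it. Lemma~\ref{lem:hard}(b) accounts for the information that the rewards reveal. It confirms their rate for box preferences, without any logarithmic loss once $\min\{d,S\}$ exceeds a constant multiple of $\log(SA)$.

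\end{document}
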